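# Sharp Worst-Case Limits for Group Nearest Shrunken Centroids and Other Pathway Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Group Nearest Shrunken Centroids (gNSC) classifies a sample by adding the Fisher discriminant scores of gene pathways with nonnegative weights. We determine how far this design can be pushed for two equally likely Gaussian classes with a common covariance matrix. Let an oracle that knows the distribution choose any pathways of at most $b$ of the $d$ genes, $2\le b<d$, and combine their scores by any nondecreasing function. For every prescribed covariance spectrum, its worst-case error lies between the worst-case errors of ridge discriminant analysis with $b$ and with $b-1$ degrees of freedom. Over covariance matrices with condition number at most $\kappa$, its worst-case error is exactly the Bickel–Levina bound for naive Bayes, with $\kappa$ replaced by $1+(\kappa-1)(d-b)/(d-1)$. Small pathways therefore give almost no worst-case gain. A version of the lower bound holds for gNSC trained on Gaussian data, uniformly over its tuning. We also find the exact worst-case error of the oracle when monotonicity is dropped. In that case pathways of order $\sqrt\kappa$ genes suffice to retain a constant fraction of the class separation.

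## 1 Introduction

Expression studies usually measure too many genes for the full covariance matrix to be estimated. The Nearest Shrunken Centroids method (NSC) of Tibshirani, Hastie, Narasimhan and Chu (2002) avoids the difficulty by ignoring correlations. Bickel and Levina (2004) computed the price. If the correlation matrix has condition number $\kappa$, the naive Bayes rule retains at least the fraction $2\sqrt\kappa/(1+\kappa)$ of the Mahalanobis distance between the classes, and this bound is sharp.

A natural remedy is to model correlations within small groups of genes (Pang, Tong and Ng 2013). Yang, Han, Irizarry and Liu (2014) take the groups to be biological pathways and shrink each pathway's centroid as a whole. Their method, gNSC, copies a gene into every pathway that contains it, so its score is a weighted composite log-likelihood ratio (Varin, Reid and Firth 2011). They report gains over NSC and state a bound on the excess risk. This raises the question of how much such a method can guarantee when the pathways, the shrinkage and the way of combining the scores are all chosen ideally.

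Earlier work analyzes particular designs. Averaging over random projections or random feature subsets acts as regularization (Durrant and Kabán 2013; LeJeune, Javadi and Baraniuk 2020). Voting schemes are studied by Tian and Feng (2021) and by Niyazi et al. (2024). Ruben et al. (2024) show, for random feature regression, that ensembles do not beat the optimally tuned infinite-feature ridge model. Closest to our work, Rodomanov and Kropotov (2020) compute the average of inverted principal blocks under volume sampling. Mutný, Dereziński and Krause (2020) show that a determinantal sample of random size gives exactly a ridge inverse. These results leave room for pathways chosen with knowledge of the distribution to do much better than random ones.

In this paper we show that, in the worst case, they do not. To our knowledge this converse is new. For two equally likely Gaussian classes with a common covariance we prove the following.

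1. For every spectrum, the best monotone combination of the scores of pathways of size at most $b$ has the worst-case error of ridge discriminant analysis with between $b-1$ and $b$ degrees of freedom (Theorem 3.1). Under a condition number bound, this gives an exact formula for all $2\le b<d$ (Corollary 3.1).
2. A comparable obstruction holds for correlation matrices and for estimated scores, given enough samples (Theorem 3.2).
3. Without monotonicity, the exact answer for population scores is given by a Chebyshev polynomial (Theorem 3.3). The same polynomials give the limit of additive linear rules on any fixed pathway database (Theorem 3.4).

The main ingredient is the construction of a hardest eigenbasis for an arbitrary spectrum. Amsel et al. (2026, Problem 4.7) ask an analogous tightness question for the trace error of column subset selection, which we do not address. Our construction uses genes that aid classification although their means do not differ, a phenomenon stressed by Mai, Zou and Yuan (2012). The Chebyshev results adapt the classical worst-case example for conjugate gradients (Greenbaum 1979; Nemirovsky 1992).

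Section 2 recalls gNSC and two known tools. Section 3 states the results, and Section 4 evaluates them at the dimensions of the GPL96 study. Proofs are in Appendix A.

## 2 Background

### 2.1 Group Nearest Shrunken Centroids

Consider two classes with $n/2$ training samples each. Let $\hat\delta$ be the difference of the sample means and $\hat\Sigma$ the pooled within-class sample covariance. Given pathways $G_1,\dots,G_K$, gNSC chooses class 2 when

$$\sum_{k=1}^K\theta_k\,\hat\delta_{G_k}^T(\hat\Sigma_{G_k}+sI)^{-1}x_{G_k}\tag{2.1}$$

exceeds a threshold, where $\theta_k\ge0$ and $s\ge0$ depend on the data.

To see this, note that Equation (3.5) of Yang et al. (2014) multiplies the centered class means $\pm\hat\delta_{G_k}/2$ by nonnegative numbers. Their whole-sample covariance adds a nonnegative multiple of $\hat\delta_{G_k}\hat\delta_{G_k}^T$ to a positive multiple of $\hat\Sigma_{G_k}$. By the Sherman–Morrison formula, this only rescales $\theta_k$ and $s$.

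### 2.2 The Kantorovich Inequality and Volume Sampling

Put $\psi(\kappa)=2\sqrt\kappa/(1+\kappa)$, which decreases on $[1,\infty)$. Let $\Sigma$ and $W$ be positive definite, and let $\tau$ be the ratio of the extreme eigenvalues of $W\Sigma$. The Kantorovich inequality states that

$$\min_{\delta\ne0}\ \frac{\delta^TW\delta}{(\delta^TW\Sigma W\delta)^{1/2}(\delta^T\Sigma^{-1}\delta)^{1/2}}=\psi(\tau).\tag{2.2}$$

The Bickel–Levina bound is the case $W=\operatorname{diag}(\Sigma)^{-1}$.

Let $\Sigma_S$ be the principal submatrix on $S$, and let $[\,\cdot\,]$ denote padding with zeros to dimension $d$. Write $E_k$ for the $k$-th elementary symmetric polynomial, with $E_0=1$ and $E_{-1}=0$. If $\Sigma=O\operatorname{diag}(\lambda)O^T$ with $O$ orthogonal, then Lemma 3.3 of Rodomanov and Kropotov (2020) gives

$$V_j:=\sum_{|S|=j}\det(\Sigma_S)\,[\Sigma_S^{-1}]=O\operatorname{diag}\big(E_{j-1}(\lambda_{-1}),\dots,E_{j-1}(\lambda_{-d})\big)O^T,\tag{2.3}$$

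where $\lambda_{-i}$ omits the $i$-th entry.

## 3 Method

We write $|x|$ for the Euclidean norm, $\|x\|_M=(x^TMx)^{1/2}$, and $\|M\|$ for the operator norm. The first coordinate vector is $e_1$, and $\bar\Phi$ is the standard normal survival function.

### 3.1 Model

The two classes are $N(\mu_1,\Sigma)$ and $N(\mu_2,\Sigma)$ on $\mathbb R^d$, with equal priors. Put $\delta=\mu_2-\mu_1$. Throughout, the Mahalanobis distance $\Delta=\|\delta\|_{\Sigma^{-1}}>0$ is fixed, and every supremum is over distributions with this distance.

A classifier $g:\mathbb R^d\to[0,1]$ gives the probability of choosing class 2, and $\mathcal C(g)$ is its misclassification rate. The Bayes error is $\bar\Phi(\Delta/2)$. For $w\neq 0$, the linear rule $g_w(x)=1\{w^T(x-(\mu_1+\mu_2)/2)>0\}$ has

$$\mathcal C(g_w)=\bar\Phi\Big(\frac{w^T\delta}{2\|w\|_\Sigma}\Big).\tag{3.1}$$

### 3.2 Pathway Rules

A *pathway rule of size $b$* is a classifier

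$$g(x)=F(w_1^Tx,\dots,w_K^Tx),\qquad w_k=\big[(\Sigma_{G_k}+s_kI)^{-1}\delta_{G_k}\big].\tag{3.2}$$

Here $K$ is arbitrary, $|G_k|\le b$, $s_k\ge0$, and $F:\mathbb R^K\to[0,1]$ is measurable. The pathways may overlap. All these choices may depend on $(\mu_1,\mu_2,\Sigma)$.

Let $\mathcal F_b$ be the set of these rules. Let $\mathcal M_b\subset\mathcal F_b$ be the set of *monotone* rules, those with $F$ nondecreasing in each argument. Monotone rules include weighted sums, weighted votes, and maxima of pathway scores.

Let $\hat{\mathcal M}_b$ be defined like $\mathcal M_b$, with $(\hat\Sigma,\hat\delta)$ replacing $(\Sigma,\delta)$ in $w_k$. By (2.1), it contains gNSC for every database of pathways of size at most $b$ and every choice of tuning parameters.

### 3.3 Theoretical Properties of Monotone Pathway Rules

#### 3.3.1 *Worst-Case Error.*

Fix a spectrum $\lambda_1\ge\dots\ge\lambda_d>0$. Ridge discriminant analysis uses $w=(\Sigma+tI)^{-1}\delta$. By (2.2) and (3.1), its worst-case error over $\delta$ is

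$$R(t)=\bar\Phi\Big(\frac\Delta2\,\psi(\tau(t))\Big),\qquad\tau(t)=\frac{\lambda_1(\lambda_d+t)}{\lambda_d(\lambda_1+t)}.$$

Both $\tau$ and $R$ are nondecreasing in $t$. Put $\pi_i(t)=\lambda_i/(\lambda_i+t)$. For $0<k<d$, let $t_k$ be the ridge parameter with $k$ degrees of freedom, that is, $\sum_{i=1}^d\pi_i(t_k)=k$.

**Theorem 3.1.** *(Arbitrary Spectrum) Let $2\le b<d$. With the supremum over all covariance matrices with spectrum $\lambda$ and all means,*

$$R(t_b)\ \le\ \sup\ \inf_{g\in\mathcal M_b}\mathcal C(g)\ \le\ R(t_{b-1}).$$

*More precisely, the middle term lies in $[R(t_-),R(t_+)]$, where $t_b<t_-\le t_+<t_{b-1}$ are defined by*

$$\sum_{i=2}^{d-1}\pi_i(t_-)+\pi_{d-1}(t_-)=b-1,\qquad\sum_{i=1}^{d-1}\pi_i(t_+)=b-1.$$

For the least favorable spectrum the two bounds coincide.

**Corollary 3.1.** *(Exact Worst-Case Error) Let $2\le b<d$ and $\kappa>1$. With the supremum over all covariance matrices with condition number at most $\kappa$ and all means,*

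$$\sup\ \inf_{g\in\mathcal M_b}\mathcal C(g)=\bar\Phi\Big(\frac\Delta2\,\psi(\kappa_b)\Big),\qquad\kappa_b=1+(\kappa-1)\frac{d-b}{d-1}.$$

**Remark 3.1.** *The upper bounds use a rule of the form (2.1), with population parameters, $s=0$ and $\theta_k=\det\Sigma_{G_k}$. By Carathéodory's theorem, for a given $\delta$ it can be rewritten with at most $d$ pathways. Nonlinear monotone combinations thus add nothing in Corollary 3.1. The lower bounds also cover disjoint pathways, but we do not claim that they are sharp for that smaller class.*

#### 3.3.2 *Correlation Matrices and Estimated Scores.*

The Bickel–Levina guarantee is expressed through the correlation matrix. The next theorem gives a lower bound on that scale. It also shows that an oracle cannot escape the bound by exploiting estimation noise.

**Theorem 3.2.** *(Estimated Scores) Let $2\le b\le m<d$, $\kappa>1$ and $0<\varepsilon\le1$. There is a distribution with unit variances and condition number $\kappa$ for which every $g\in\mathcal M_b$ satisfies*

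$$\mathcal C(g)\ge\bar\Phi\Big(\frac\Delta2\Big\{\frac{m}{m-b+1}\,\psi(\kappa)+\varepsilon\Big\}\Big).\tag{3.3}$$

*Moreover, there is a universal constant $C_0$ such that, if*

$$n\ge C_0\,\kappa^6(1+\Delta^{-2})\,\varepsilon^{-2}\,mb\log d,$$

*then with probability at least $1-1/d$, (3.3) holds simultaneously for all $g\in\hat{\mathcal M}_b$.*

Fix $\kappa,\Delta,\varepsilon$, and take $m=\lceil 2b/\varepsilon\rceil$, assuming this is less than $d$. Then, once $n$ exceeds a constant times $b^2\log d$, no tuning of gNSC guarantees a separation above $(\psi(\kappa)+2\varepsilon)\Delta$. Population naive Bayes already guarantees $\psi(\kappa)\Delta$.

**Remark 3.2.** *Theorem 3.4 of Yang et al. (2014) bounds the excess risk of gNSC by an $O_P(1/n)$ term plus a bias term. The bias term vanishes when every pathway has a nonzero mean difference. As printed, that theorem needs a further hypothesis on the correlations between such pathways.*

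*Indeed, take the distribution constructed for Theorem 3.2 with $m=d-1$ and $\mu_1=-\mu_2$. Fix $d$ and $\varepsilon$ so that the braces in (3.3) are less than one, and partition the genes into pathways of size at most $b$. Every gene has a nonzero mean difference, so their assumptions (A1)–(A4) hold and their bias term is zero. As $n\to\infty$, however, their classifier converges to a linear rule in $\mathcal M_b$, whose excess risk is a positive constant by (3.3).*

### 3.4 Signed Combinations and Fixed Databases

We now drop monotonicity. For $\kappa>1$ put

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\chi_r=\frac{1-q^{2r}}{1+q^{2r}}.$$

Note that $\chi_1=\psi(\kappa)$.

**Theorem 3.3.** *(Arbitrary Combinations) Let $1\le b<d$. With the supremum as in Corollary 3.1,*

$$\sup\ \inf_{g\in\mathcal F_b}\mathcal C(g)=\bar\Phi(\chi_b\Delta/2).$$

*The upper bound is attained by a linear combination of pathway scores whose signed weights depend only on $\Sigma$.*

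To retain a fixed fraction of $\Delta$, signed rules need $b$ of order $\sqrt\kappa$, while monotone rules need $b\ge d\{1-O(1/\kappa)\}$. Unlike Theorem 3.2, Theorem 3.3 concerns population scores only.

Finally, one could keep the database fixed and replace Fisher's score. A *local rule* on $G_1,\dots,G_K$ is a linear rule $g_w$ with

$$w=\sum_k\big[\phi_k(\Sigma_{G_k},\delta_{G_k})\big],$$

where the maps $\phi_k$, with values in $\mathbb R^{G_k}$, are arbitrary but fixed in advance. The database has *strength* $r$ if every set of $r$ genes lies in some pathway, but some set of $r+1$ genes does not.

**Theorem 3.4.** *(Fixed Database) Suppose the database has strength $r$, with $1\le r<d$. With the supremum over all covariance matrices with eigenvalues in $[1,\kappa]$ and all means,*

$$\inf_{\phi_1,\dots,\phi_K}\ \sup\ \mathcal C(g_w)=\bar\Phi(\chi_r\Delta/2).$$

## 4 Application

The GPL96 analysis of Yang et al. (2014) uses $d=10{,}990$ genes and 4,005 pathways of total size 88,396, after screening out pathways with more than 50 genes. These pathways contain at most $88{,}396\cdot49/2$ gene pairs, fewer than 4% of all pairs. The database therefore has strength one.

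Table 1 evaluates our formulas at $\kappa=100$ and $\Delta=6$. These two values are illustrative and are not estimated from the data.

Table 1: Worst-case misclassification rates for $d=10{,}990$, $\kappa=100$, $\Delta=6$.

| Rule | Error |
|---|---|
| Bickel–Levina bound | 0.2762 |
| Best local rule on the database above | 0.2762 |
| Best monotone rule, any pathways, $b=50$ | 0.2758 |
| Best signed rule, any pathways, $b=3$ | 0.0531 |
| Best signed rule, any pathways, $b=10$ | 0.0019 |
| Bayes rule | 0.0013 |

To guarantee half of the Bayes separation here, a monotone rule needs pathways of more than 9,500 genes. A signed rule needs only three genes per pathway.

These are worst-case statements about Gaussian inputs. They do not cover normal score preprocessing, and they do not contradict gains observed on particular data. They show that a guarantee of substantial gains for gNSC with small pathways must assume more than a bound on the condition number.

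## References

Amsel, N., et al. (2026), "Linear systems and eigenvalue problems: open questions from a Simons workshop," arXiv:2602.05394.

Bickel, P., and Levina, E. (2004), "Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations," *Bernoulli*, 10, 989–1010.

Davidson, K., and Szarek, S. (2001), "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366.

Durrant, R., and Kabán, A. (2013), "Random projections as regularizers: learning a linear discriminant ensemble from fewer observations than dimensions," *ACML*, JMLR W&CP 29.

Greenbaum, A. (1979), "Comparison of splittings used with the conjugate gradient algorithm," *Numerische Mathematik*, 33, 181–193.

LeJeune, D., Javadi, H., and Baraniuk, R. (2020), "The implicit regularization of ordinary least squares ensembles," *AISTATS*; arXiv:1910.04743.

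Mai, Q., Zou, H., and Yuan, M. (2012), "A direct approach to sparse discriminant analysis in ultra-high dimensions," *Biometrika*, 99, 29–42.

Mutný, M., Dereziński, M., and Krause, A. (2020), "Convergence analysis of block coordinate algorithms with determinantal sampling," *AISTATS*; arXiv:1910.11561.

Nemirovsky, A. (1992), "Information-based complexity of linear operator equations," *Journal of Complexity*, 8, 153–175.

Niyazi, L., Kammoun, A., Dahrouj, H., Alouini, M.-S., and Al-Naffouri, T. (2024), "An asymptotic study of discriminant and vote-averaging schemes for randomly-projected linear discriminants," *Journal of Machine Learning Research*, 25.

Pang, H., Tong, T., and Ng, M. (2013), "Block-diagonal discriminant analysis and its bias-corrected rules," *Statistical Applications in Genetics and Molecular Biology*, 12, 347–359.

Rodomanov, A., and Kropotov, D. (2020), "A randomized coordinate descent method with volume sampling," *SIAM Journal on Optimization*, 30; arXiv:1904.04587.

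Ruben, B., Tong, W., Chaudhry, H., and Pehlevan, C. (2024), "No free lunch from random feature ensembles: scaling laws and near-optimality conditions," arXiv:2412.05418.

Tian, Y., and Feng, Y. (2021), "RaSE: random subspace ensemble classification," *Journal of Machine Learning Research*, 22.

Tibshirani, R., Hastie, T., Narasimhan, B., and Chu, G. (2002), "Diagnosis of multiple cancer types by shrunken centroids of gene expression," *Proceedings of the National Academy of Sciences*, 99, 6567–6572.

Varin, C., Reid, N., and Firth, D. (2011), "An overview of composite likelihood methods," *Statistica Sinica*, 21, 5–42.

Yang, J., Han, F., Irizarry, R., and Liu, H. (2014), "Context aware group nearest shrunken centroids in large-scale genomic studies," *AISTATS*, JMLR W&CP 33.

## Appendix A: Proofs

### A.1 Three Lemmas

The first lemma reduces a lower bound for all monotone rules to finding one vector.

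**Lemma A.1.** *Let $g(x)=F(w_1^Tx,\dots,w_K^Tx)$, with $F$ nondecreasing and the $w_k$ arbitrary. If $w_k^Th\ge0$ for all $k$, then $\mathcal C(g)\ge\bar\Phi(\|\delta+h\|_{\Sigma^{-1}}/2)$.*

*Proof.* We have $g(x+h)\ge g(x)$ for all $x$. Moving the mean of class 2 from $\mu_2$ to $\mu_2+h$ therefore cannot increase the error of $g$. After the move, the error is at least the Bayes error of the new problem. ∎

The second lemma finds, for a given diagonal matrix, a direction that all sparse vectors approximate poorly.

**Lemma A.2.** *Let $D=\operatorname{diag}(\sigma_1,\dots,\sigma_{d-1})\succ0$, and let $t>0$ satisfy $\sum_j\sigma_j/(\sigma_j+t)=b-1$. Define a unit vector $u$ by*

$$u_j=\Big\{\frac{\sigma_j}{Z(\sigma_j+t)^2}\Big\}^{1/2},\qquad Z=\sum_j\frac{\sigma_j}{(\sigma_j+t)^2}.$$

*Put $\Pi=I-uu^T$. Then $N=\Pi D\Pi$ satisfies*

$$y^TNy\ge t\,(u^Ty)^2\quad\text{whenever $y$ has at most $b-1$ nonzero entries.}\tag{A.1}$$

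*Proof.* By homogeneity we may assume $u^Ty=1$. Then $\Pi y=y-u$ and $u^T(y-u)=0$, so

$$y^TNy=\sum_j\big\{\sigma_j(y_j-u_j)^2-2t\,u_j(y_j-u_j)\big\}.$$

If $y_j=0$, the $j$-th term equals $u_j^2(\sigma_j+2t)$. Otherwise it is at least its minimum over $y_j$, namely

$$-\frac{t^2u_j^2}{\sigma_j}=u_j^2(\sigma_j+2t)-\frac{u_j^2(\sigma_j+t)^2}{\sigma_j}=u_j^2(\sigma_j+2t)-\frac1Z.$$

Since $\sum_ju_j^2(\sigma_j+t)=(b-1)/Z$, we obtain

$$y^TNy\ge\sum_ju_j^2(\sigma_j+t)+t-\frac{b-1}Z=t.\qquad∎$$

We next attach a marker gene to such a direction. Let $u\in\mathbb R^{d-1}$ be a unit vector, indexed by genes $2,\dots,d$. Let $N\succeq0$ have kernel $\operatorname{span}(u)$ and satisfy (A.1) for some $t>0$. Take

$$A=\begin{pmatrix}a&c\\c&f\end{pmatrix}\succ0\ \text{ with }c>0,\qquad\Sigma=\begin{pmatrix}a&cu^T\\cu&fuu^T+N\end{pmatrix}.\tag{A.2}$$

For $x\in\mathbb R^2$ write $\langle x\rangle=(x_1,x_2u)\in\mathbb R^d$. The matrix $\Sigma$ acts as $A$ on the plane of these vectors and as $N$ on its orthogonal complement. In particular, $\|\langle x\rangle\|_{\Sigma^{-1}}=\|x\|_{A^{-1}}$. Define

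$$\gamma=\frac c{f+t},\qquad v=(1,-\gamma),\qquad\eta=\frac1{\|v\|_A\|e_1\|_{A^{-1}}},\qquad\zeta=\frac{c-f\gamma}{\|v\|_A^2}.$$

Then $\zeta>0$, and $\eta\le1$ by Cauchy–Schwarz.

**Lemma A.3.** *In the model (A.2) the following hold.*

*(i) Let $|S|\le b$, $J=S\setminus\{1\}$, $s\ge0$ and $\ell=u_J^T(\Sigma_J+sI)^{-1}u_J$, with $\ell=0$ if $J$ is empty. Then*

$$\langle x\rangle_S^T(\Sigma_S+sI)^{-1}\langle y\rangle_S=\ell x_2y_2+1\{1\in S\}\,\frac{(x_1-c\ell x_2)(y_1-c\ell y_2)}{a+s-c^2\ell}.$$

*The denominator is positive, and $c\ell\le\gamma$ if $1\in S$.*

*(ii) $\|e_1+\zeta(\gamma,1)\|_{A^{-1}}=\eta\|e_1\|_{A^{-1}}$.*

*(iii) If $\delta$ is a positive multiple of $e_1$, every $g\in\mathcal M_b$ has $\mathcal C(g)\ge\bar\Phi(\eta\Delta/2)$.*

*Proof.* (i) The identity is the block inversion formula, and the denominator is a Schur complement of a positive definite matrix. If $1\in S$, then $|J|\le b-1$, so (A.1) gives $z^T(\Sigma_J+sI)z\ge(f+t)(u_J^Tz)^2$ for all $z$. Taking $z=(\Sigma_J+sI)^{-1}u_J$ gives $\ell\le1/(f+t)$.

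(ii) The vector $z=Av/\|v\|_A^2$ has second coordinate $\zeta$ and satisfies $v^Tz=1$. Hence $z=e_1+\zeta(\gamma,1)$. Also $\|z\|_{A^{-1}}=1/\|v\|_A$.

(iii) Write $\delta=\theta e_1$ and take $h=\theta\zeta\langle(\gamma,1)\rangle$. By (i), the inner product of $h$ with a pathway vector (3.2) is zero if the pathway omits gene 1. Otherwise it is a positive multiple of $\gamma-c\ell\ge0$. Now apply Lemma A.1 and (ii). ∎

### A.2 Proof of Theorem 3.1 and Corollary 3.1

The sum defining $t_-$ is termwise at most the sum defining $t_+$, so $t_-\le t_+$. The degrees of freedom at $t_-$ are at most $b-1+\pi_1(t_-)<b$, and those at $t_+$ equal $b-1+\pi_d(t_+)>b-1$. This gives the stated ordering. If $\lambda_1=\lambda_d$, single-gene scores give the Bayes rule and the theorem is trivial. Assume therefore that $\lambda_1>\lambda_d$.

*Lower bound.* Apply Lemma A.2 with $t=t_-$ and

$$D=\operatorname{diag}(\lambda_2,\dots,\lambda_{d-1},\lambda_{d-1}).$$

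By Cauchy interlacing, the $i$-th largest eigenvalue of $\Pi D\Pi$ on $u^\perp$ is at most $\lambda_{i+1}$, for $i=1,\dots,d-2$. Raise these eigenvalues to $\lambda_2,\dots,\lambda_{d-1}$, keeping the eigenvectors. The resulting matrix $N\succeq\Pi D\Pi$ has kernel $\operatorname{span}(u)$ and still satisfies (A.1).

Let $M=\lambda_1+\lambda_d+2t$ and $p_i=\{(\lambda_i+t)/M\}^{1/2}$ for $i\in\{1,d\}$. Let $A$ have the unit eigenvectors $(p_1,p_d)$ and $(p_d,-p_1)$, with eigenvalues $\lambda_1$ and $\lambda_d$. Then $c=(\lambda_1-\lambda_d)p_1p_d>0$, and the matrix $\Sigma$ in (A.2) has spectrum exactly $\lambda$.

The vector $v$ is a positive multiple of $\tilde v=(A+tI)^{-1}e_1$. The coordinates of $e_1$ in the eigenbasis are $(p_1,p_d)$. Writing $\pi_i=\pi_i(t)$, we get

$$\tilde v^Te_1=\frac2M,\qquad\|\tilde v\|_A^2=\frac{\pi_1+\pi_d}M,\qquad\|e_1\|_{A^{-1}}^2=\frac{\pi_1^{-1}+\pi_d^{-1}}M.$$

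Since $v^Te_1=1$,

$$\eta=\frac{\tilde v^Te_1}{\|\tilde v\|_A\|e_1\|_{A^{-1}}}=\frac{2\sqrt{\pi_1\pi_d}}{\pi_1+\pi_d}=\psi(\tau(t_-)).$$

Lemma A.3(iii) now gives the lower bound $R(t_-)$.

*Upper bound.* The rule $g_w$ with $w=V_b\delta$ lies in $\mathcal M_b$. By (2.3), $V_b\Sigma$ has eigenvalues $\nu_i=\lambda_iE_{b-1}(\lambda_{-i})$. These are ordered like the $\lambda_i$, because

$$\nu_i-\nu_j=(\lambda_i-\lambda_j)E_{b-1}(\lambda_{-i,-j}).$$

Put $\lambda'=(\lambda_2,\dots,\lambda_{d-1})$ and $L=E_{b-1}(\lambda')/E_{b-2}(\lambda')$. Then

$$\frac{\nu_1}{\nu_d}=\frac{\lambda_1(L+\lambda_d)}{\lambda_d(L+\lambda_1)}=\tau(L).$$

By (2.2) and (3.1), $\mathcal C(g_w)\le R(L)$. It remains to show that $L\le t_+$.

Put $k=b-1$, $y=(\lambda_1,\dots,\lambda_{d-1})$ and $L_i=E_k(y_{-i})/E_{k-1}(y_{-i})$, so that $L_1=L$. The identities

$$kE_k(y)=\sum_iy_iE_{k-1}(y_{-i}),\qquad E_k(y)=y_iE_{k-1}(y_{-i})+E_k(y_{-i})$$

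give $k=\sum_iy_i/(y_i+L_i)$.

The ratio $E_k/E_{k-1}$ is nondecreasing in each positive variable. Indeed, its derivative has the sign of $E_{k-1}^2-E_kE_{k-2}$ in the other variables, which is nonnegative by Newton's inequalities. The list $y_{-i}$ arises from $y_{-1}$ by replacing $y_i$ with $y_1\ge y_i$, so $L_i\ge L$. Hence $b-1\le\sum_{i<d}\pi_i(L)$, which means $L\le t_+$. ∎

*Proof of Corollary 3.1.* Rescale so that $\lambda_d=1$ and $\lambda_1\le\kappa$. Then $t_+\le t^*:=\kappa(d-b)/(b-1)$. The function $\lambda_1(1+t)/(\lambda_1+t)$ is nondecreasing in both $\lambda_1$ and $t$, so

$$\tau(t_+)\le\frac{\kappa(1+t^*)}{\kappa+t^*}=\kappa_b.$$

For the spectrum $(\kappa,\dots,\kappa,1)$ we have $t_-=t_+=t^*$, and equality holds. ∎

### A.3 Proof of Theorem 3.2

*The distribution.* Put $\rho=(\kappa-1)/(\kappa+1)$ and $\alpha=(b-1)/m<1$. In (A.2) take $a=f=1$, $c=\rho$ and $N=I-uu^T$, where $u$ has $m$ entries equal to $m^{-1/2}$ and the rest zero. Thus gene 1 has correlation $\rho/\sqrt m$ with $m$ other genes, and all other correlations vanish. The extreme eigenvalues are $1\pm\rho$. They have ratio $\kappa$ and lie in $[1/\kappa,2]$.

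By Cauchy–Schwarz, (A.1) holds with $t=1/\alpha-1$. Therefore $\gamma=\alpha\rho$ and

$$\|v\|_A^2=1-\rho^2+(1-\alpha)^2\rho^2\ge(1-\alpha)^2.$$

Both coordinate vectors of $\mathbb R^2$ have $A^{-1}$-norm $\beta=1/\psi(\kappa)\le\sqrt\kappa$. Hence $\eta\le\psi(\kappa)/(1-\alpha)$. The arithmetic–geometric mean inequality gives $\zeta=(1-\alpha)\rho/\|v\|_A^2\le\beta/2$.

Let $\epsilon_0=\varepsilon/(6\sqrt\kappa)$, and define

$$\delta^0=\langle(1,\epsilon_0)\rangle,\qquad h^0=\langle(\gamma+\epsilon_0,1)\rangle,\qquad\delta=\theta\delta^0,$$

where $\theta=\Delta/\|\delta^0\|_{\Sigma^{-1}}\ge\Delta/(2\sqrt\kappa)$. By Lemma A.3(ii) and the triangle inequality,

$$\frac{\|\delta^0+\zeta h^0\|_{\Sigma^{-1}}}{\|\delta^0\|_{\Sigma^{-1}}}\le\frac{\eta+\epsilon_0(1+\zeta)}{1-\epsilon_0}\le\eta+\varepsilon.$$

By Lemma A.1 with $h=\theta\zeta h^0$, (3.3) holds for any monotone rule whose vectors all satisfy $w_k^Th^0\ge0$.

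*Population scores.* Fix $|S|\le b$ and $s\ge0$. Put $B=\Sigma_S+sI$ and $\nu=1\{1\in S\}+|u_J|^2$, where $J=S\setminus\{1\}$. In Lemma A.3(i) we have $\ell=|u_J|^2/(1+s)$. If $1\in S$, we also have $1-c\ell\epsilon_0\ge1/2$ and $\gamma+\epsilon_0-c\ell\ge\epsilon_0$. Hence

$$(h^0_S)^TB^{-1}\delta_S\ge\frac{\theta\epsilon_0\nu}{2(1+s)}\ge0.\tag{A.3}$$

This proves the first claim.

*Estimated scores.* Let $\xi=\epsilon_0/(18\kappa^2\sqrt m)$, and consider the event

$$\|\hat\Sigma_S-\Sigma_S\|\le\xi\quad\text{and}\quad|\hat\delta_S-\delta_S|\le\theta\xi\qquad\text{for all }|S|\le b.\tag{A.4}$$

On this event, $\hat B=\hat\Sigma_S+sI$ satisfies $\|\hat B^{-1}\|\le2\kappa/(1+s)$. Also $|B^{-1}\delta_S|\le2\kappa\theta$. Therefore

$$|\hat B^{-1}\hat\delta_S-B^{-1}\delta_S|=\big|\hat B^{-1}\{\hat\delta_S-\delta_S-(\hat\Sigma_S-\Sigma_S)B^{-1}\delta_S\}\big|\le\frac{6\kappa^2\theta\xi}{1+s}.$$

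Either $\nu=0$ or $\nu\ge1/m$, so $|h^0_S|\le\frac32\sqrt\nu\le\frac32\nu\sqrt m$. Estimation thus changes the left side of (A.3) by at most

$$\frac{9\kappa^2\theta\xi\nu\sqrt m}{1+s}=\frac{\theta\epsilon_0\nu}{2(1+s)}.$$

So $(h_S^0)^T\hat B^{-1}\hat\delta_S\ge0$ for all $S$ and $s$ at once, and (3.3) holds throughout $\hat{\mathcal M}_b$.

It remains to bound the probability of (A.4), for which it suffices to consider $|S|=b$. The singular values of a standard Gaussian $k\times b$ matrix, $k\ge b$, lie within $\sqrt b+z$ of $\sqrt k$ with probability at least $1-2e^{-z^2/2}$ (Davidson and Szarek 2001, Theorem II.13). We apply this with $k=n-2$, and apply Gaussian concentration to $\hat\delta_S-\delta_S\sim N(0,4\Sigma_S/n)$. When $\sqrt b+z\le\sqrt{n-2}$, both errors in (A.4) are at most $6(\sqrt b+z)/\sqrt{n-2}$, except with probability $3e^{-z^2/2}$.

Take $z^2=2\log(3d^{b+1})$ and a union bound over at most $d^b$ sets. For a large enough universal $C_0$, the assumed sample size gives (A.4) with probability at least $1-1/d$. ∎

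### A.4 Proofs of Theorems 3.3 and 3.4

Let $T_r$ be the Chebyshev polynomial of degree $r$, and put

$$\Theta=T_r\Big(\frac{\kappa+1}{\kappa-1}\Big)=\frac{q^{-r}+q^r}2.$$

Then $\chi_r^2=1-\Theta^{-2}$. Define a polynomial $P_r$ of degree $r-1$ by

$$1-xP_r(x)=\Theta^{-1}\,T_r\Big(\frac{\kappa+1-2x}{\kappa-1}\Big).$$

The next lemma is the classical conjugate gradient bound and its extremal example, in the form we need.

**Lemma A.4.** *Let $1\le r<d$.*

*(i) If $\Sigma$ has eigenvalues in $[1,\kappa]$, then $w=P_r(\Sigma)\delta$ has $\mathcal C(g_w)\le\bar\Phi(\chi_r\Delta/2)$.*

*(ii) There is a pair $(\Sigma,\delta)$, with eigenvalues in $[1,\kappa]$ and $\delta$ a multiple of $e_1$, such that $\Sigma$ is tridiagonal on genes $1,\dots,r+1$, the other genes are independent of these and of each other, and*

$$w^T\delta\le\chi_r\Delta\|w\|_\Sigma\quad\text{for every $w$ supported on }\{1,\dots,r\}.\tag{A.5}$$

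*Proof.* For every $w$,

$$2w^T\delta-\|w\|_\Sigma^2=\Delta^2-\|\Sigma^{-1}\delta-w\|_\Sigma^2.\tag{A.6}$$

(i) Since $|1-xP_r(x)|\le1/\Theta$ on $[1,\kappa]$, the right side of (A.6) is at least $\chi_r^2\Delta^2$. The left side is at most $(w^T\delta)^2/\|w\|_\Sigma^2$, and its positivity forces $w^T\delta>0$. Now use (3.1).

(ii) Let $1=x_0<\dots<x_r=\kappa$ be the points at which $1-x_iP_r(x_i)=(-1)^i/\Theta$. Lagrange interpolation gives $Q(0)=\sum_i\omega_iQ(x_i)$ for every polynomial $Q$ of degree at most $r$, where

$$\omega_i=\prod_{j\ne i}\frac{x_j}{x_j-x_i}$$

has sign $(-1)^i$. Taking $Q=1-xP_r$ shows that $\sum_i|\omega_i|=\Theta$. By Cauchy–Schwarz, every such $Q$ with $Q(0)=1$ satisfies

$$\sum_i\frac{|\omega_i|}\Theta\,Q(x_i)^2\ge\Theta^{-2}.$$

Take $\Lambda=\operatorname{diag}(x_i)$ and $z_i=\Delta(x_i|\omega_i|/\Theta)^{1/2}$. Then $\|z\|_{\Lambda^{-1}}=\Delta$. For every polynomial $P$ of degree less than $r$, the last display with $Q=1-xP$ gives

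$$\|\Lambda^{-1}z-P(\Lambda)z\|_\Lambda^2\ge\Delta^2\Theta^{-2}.$$

The vectors $z,\Lambda z,\dots,\Lambda^rz$ are linearly independent. In the basis obtained from them by Gram–Schmidt, $\Lambda$ is tridiagonal and $z$ is a multiple of $e_1$. The vectors $P(\Lambda)z$ are exactly those supported on the first $r$ coordinates. Append $d-r-1$ independent genes with unit variance and equal means. Then (A.6) is at most $\chi_r^2\Delta^2$ for all $w$ supported on $\{1,\dots,r\}$. Optimizing over the scale of $w$ gives (A.5). ∎

*Proof of Theorem 3.3.* We have

$$E_{j-1}(\lambda_{-i})=\sum_{k=0}^{j-1}(-1)^kE_{j-1-k}(\lambda)\lambda_i^k.$$

By (2.3), $V_j$ is therefore given by a polynomial in $\Sigma$ of degree exactly $j-1$. Hence every polynomial in $\Sigma$ of degree less than $b$ is a linear combination of $V_1,\dots,V_b$. After rescaling $\Sigma$, Lemma A.4(i) with $r=b$ gives the upper bound.

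For the lower bound, take the pair in Lemma A.4(ii) with $r=b$. A pathway $S$ of size at most $b$ omits some gene $j\le b+1$. The matrix $\Sigma_S+sI$ has no nonzero entries linking genes below $j$ to genes above $j$. The pathway vector is therefore supported on $\{1,\dots,j-1\}$. Every rule in $\mathcal F_b$ is thus a function of $x_1,\dots,x_b$ alone. By (A.5), the Mahalanobis distance of these coordinates is at most $\chi_b\Delta$. ∎

*Proof of Theorem 3.4.* Each coordinate of $P_r(\Sigma)\delta$ is a sum of terms

$$\text{constant}\times\Sigma_{i_1i_2}\cdots\Sigma_{i_{k-1}i_k}\delta_{i_k},\qquad k\le r,$$

where $i_1$ is the coordinate in question. Assign each term to a pathway containing $i_1,\dots,i_k$. This defines a local rule, and Lemma A.4(i) gives the upper bound.

For the lower bound, relabel the genes so that no pathway contains $\{1,\dots,r+1\}$, and take the pair in Lemma A.4(ii). Let $U$ range over the diagonal sign matrices. Let $w^U$ be the vector that a given local rule produces on $(U\Sigma U,U\delta)$.

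Suppose the error is below $\bar\Phi(\chi_r\Delta/2)$ for every $U$. Then $(Uw^U)^T\delta>\chi_r\Delta\|Uw^U\|_\Sigma$ for every $U$. By the triangle inequality, $\bar w=\sum_UUw^U$ satisfies

$$\bar w^T\delta>\chi_r\Delta\|\bar w\|_\Sigma.$$

We claim that $\bar w_{r+1}=0$. Each pathway omits some $j\le r+1$. If $j=r+1$, the pathway contributes nothing to this coordinate. Otherwise, pair each $U$ with the matrix obtained by reversing its signs at $j+1,\dots,r+1$. The pathway receives the same input under both matrices, so its two contributions to $\bar w_{r+1}$ cancel.

Setting the coordinates of $\bar w$ beyond $r+1$ to zero preserves $\bar w^T\delta$ and does not increase $\|\bar w\|_\Sigma$. The resulting vector contradicts (A.5). ∎
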